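# A Short Proof of the Landscape Theorem for α-loss: Perturbation without Bootstrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Sypherd, Diaz, Cava, Dasarathy, Kairouz, and Sankar on $\alpha$-loss quantifies how strict local quasi-convexity (SLQC) of the $\alpha$-risk in the logistic model degrades as $\alpha$ increases. Their proof iterates a local estimate along a fine partition in $\alpha$ and passes to a limit. We obtain the same range of $\alpha$ and the same bound on the SLQC radius in one step, under a weaker hypothesis, using only $1-e^{-x}\le x$ and the Cauchy–Schwarz inequality. The remaining parameter, the tolerance $\epsilon$, needs a correction. We show that its printed value is false in general, and we prove the theorem with a corrected value. We also prove the printed statement verbatim in every case where the original paper establishes the SLQC hypothesis from convexity. Short proofs of that paper's calibration and asymptotic optimality theorems are included.

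## I. Introduction

A loss function for classification must balance two demands. Convex losses are easy to optimize, while bounded losses limit the influence of mislabeled samples. The $\alpha$-loss of Liao *et al.* [1], brought to classification by Sypherd *et al.* [2], [3], moves between these regimes through one parameter. It is the logistic loss at $\alpha=1$ and the sigmoid loss at $\alpha=\infty$.

To measure how much convexity survives for $\alpha>1$, Sypherd *et al.* use the SLQC property of Hazan *et al.* [4]. The result that they designate as their main one [3, Theorem 4] transfers this property from the risk at $\alpha_0$ to the risk at a larger $\alpha$. We call it the *landscape theorem*. In this paper, we show that: 1) the theorem follows from one direct comparison of two gradients; 2) one of its three formulas must be corrected, although this does not affect its application to the convex starting points of [3]. Throughout, statements and numbering of [3] refer to its arXiv text.

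### A. Related Work

The first transfer result for SLQC is due to Sypherd *et al.* [5], and its pointwise form is [3, Theorem 3]. The landscape theorem is derived from it by bootstrapping. In all, that derivation uses a trigonometric reformulation of SLQC (Lemma 1 of [3]), a result locating the SLQC ball (Proposition 8), two Lipschitz estimates (Lemma 2), the local step (Theorem 3), an analysis of a recursion (Lemma 5), a further induction, and a weak limit of measures. We know of no other proof and of no earlier correction.

Several of our ingredients come from earlier work. The split into two cases, the Lipschitz constants, and the comparison of gradients by Cauchy–Schwarz are from [3], [5]. The test point that replaces the trigonometry is the one used by Hazan *et al.* in the proof of [4, Theorem 4.1]. For $\alpha>1$, $\alpha$-loss is the generalized cross entropy of Zhang and Sabuncu [6], who view its gradient as a reweighted log-loss gradient. Its expression as a function of the log-loss appears, for example, in [7]. Our simplification is to measure every error against the *initial* gradient, which leaves nothing for an iteration to recover.

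On the statistical side, classification-calibration is due to Bartlett *et al.* [8]. It was verified for $\alpha$-loss in [2], [3] by differentiating the conditional risk, as we also do. Mao *et al.* [9] give quantitative consistency bounds for a family containing generalized cross entropy. Our proof of asymptotic optimality follows the classical compactness argument of Wald [10].

### B. Contributions

- We give a direct proof of the landscape theorem with a corrected tolerance (Theorem 1). It requires a lower bound on the gradient only at $\alpha_0$, whereas [3] requires one on all of $[\alpha_0,\infty]$. The whole proof, including the Lipschitz estimates, is Appendix B.1.
- We show that the correction is necessary, so that the printed statement cannot be proved in full generality (Proposition 2).
- We prove that from the convex starting points of [3], which include log-loss, the tolerance need not grow at all. The printed statement therefore holds there (Proposition 3).
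- We give short proofs of the calibration and asymptotic optimality theorems of [3] for all $\alpha\in(0,\infty]$ (Propositions 1 and 4).

None of our proofs invokes a result of [3], and Theorem 1 does not depend on Propositions 1–4.

## II. α-loss in Binary Classification

In this section, we write $\alpha$-loss in the form that drives all of our proofs, and we apply it to calibration.

### A. Margin-based α-loss as an Integral

Let $\sigma(z)=(1+e^{-z})^{-1}$ be the sigmoid, and let $t(z)=-\log\sigma(z)=\log(1+e^{-z})$ be the logistic loss. We set $1/\infty=0$.

**Definition 1** ([3]). For $\alpha\in(0,\infty]$, the margin-based $\alpha$-loss is
$$\tilde l^\alpha(z)=\frac{\alpha}{\alpha-1}\left(1-\sigma(z)^{1-1/\alpha}\right),$$
where the values at $\alpha=1$ and $\alpha=\infty$ are defined by continuity.

Direct integration shows that, for every $\alpha\in(0,\infty]$,
$$\tilde l^\alpha(z)=\int_0^{t(z)}e^{-(1-1/\alpha)s}\,ds,\qquad (\tilde l^\alpha)'(z)=-e^{-(1-1/\alpha)t(z)}\,\sigma(-z).\tag{1}$$
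Thus $\alpha$ enters the loss and its derivative through the same exponential weight.

### B. Calibration

For a posterior probability $\eta\in[0,1]$ and a prediction $f\in\mathbb R$, the conditional risk is
$$C_\alpha(\eta,f)=\eta\,\tilde l^\alpha(f)+(1-\eta)\,\tilde l^\alpha(-f).$$
The loss is *classification-calibrated* if, for each $\eta\ne1/2$, the constraint $(2\eta-1)f\le0$ strictly increases the infimum of $C_\alpha(\eta,\cdot)$.

**Proposition 1** ([3, Theorem 1]). *Let $\alpha\in(0,\infty]$. Unless $(\alpha,\eta)=(\infty,1/2)$, in which case it is constant, $C_\alpha(\eta,\cdot)$ strictly decreases to the left of*
$$f_\alpha^*(\eta)=\alpha\log\frac{\eta}{1-\eta}\in[-\infty,\infty]$$
*and strictly increases to its right. Hence $f^*_\alpha$ is the optimal classification function, and $\tilde l^\alpha$ is classification-calibrated.*

The proof, in Appendix A, treats all $\alpha$ at once. We now turn to the landscape.

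## III. Optimization Guarantees in the Logistic Model

In this section, we first fix the setting, then state the landscape theorem, and finally compare it with the version printed in [3]. The proofs are in Appendix B.

### A. The α-risk and Strict Local Quasi-Convexity

Let $(X,Y)$ have an arbitrary distribution on $[0,1]^d\times\{-1,+1\}$. Let $\mathbb B_d(r)$ be the closed Euclidean ball of radius $r>0$ about the origin. The $\alpha$-risk of a parameter $\theta$ is
$$R_\alpha(\theta)=\mathbb E\big[\tilde l^\alpha(Y\langle\theta,X\rangle)\big].$$
Since $X$ is bounded, we may differentiate under the expectation.

**Definition 2** ([4]). Let $\epsilon,\kappa>0$ and $\theta_0\in\mathbb R^d$. A differentiable function $f$ is *$(\epsilon,\kappa,\theta_0)$-SLQC at $\theta$* if it satisfies one or both of these conditions:

1. $f(\theta)-f(\theta_0)\le\epsilon$;
2. $\nabla f(\theta)\ne0$, and $\langle\nabla f(\theta),\theta-\theta'\rangle\ge0$ whenever $\|\theta'-\theta_0\|\le\epsilon/\kappa$.

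We call $\epsilon$ the *tolerance* and $\epsilon/\kappa$ the *radius*. Condition 1 involves only the tolerance, and Condition 2 only the radius. In particular, the tolerance can always be increased at a fixed radius by rescaling $\kappa$.

### B. Evolution of the SLQC Parameters

Define
$$T_d(\theta)=\log\big(1+e^{\|\theta\|\sqrt d}\big),\qquad L_d(\theta)=\tfrac12T_d(\theta)^2,\qquad J_d(\theta)=\sqrt d\,\sigma(\|\theta\|\sqrt d)\,T_d(\theta).$$
The constants $L_d$ and $J_d$ are those of [3], and the next statement is a signed form of [3, Lemma 2].

**Lemma 1.** *If $1\le\alpha_0\le\alpha\le\infty$ and $\delta=1/\alpha_0-1/\alpha$, then, for every $\theta$,*
$$0\le R_{\alpha_0}(\theta)-R_\alpha(\theta)\le L_d(\theta)\,\delta,\qquad \|\nabla R_{\alpha_0}(\theta)-\nabla R_\alpha(\theta)\|\le J_d(\theta)\,\delta.\tag{2}$$

This lemma is the only preparation that the main result needs.

**Theorem 1** (Landscape theorem). *Let $\alpha_0\in[1,\infty)$, $\epsilon_0,\kappa_0>0$, and $\theta_0,\theta\in\mathbb B_d(r)$, and put $\rho_0=\epsilon_0/\kappa_0$. Suppose that $R_{\alpha_0}$ is $(\epsilon_0,\kappa_0,\theta_0)$-SLQC at $\theta$ and that $\|\nabla R_{\alpha_0}(\theta)\|>g_\theta>0$. For $\lambda\in(0,1)$, let*
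$$\alpha_\lambda=\alpha_0+\lambda\frac{\alpha_0^2\,g_\theta}{J_d(\theta)(1+2r/\rho_0)},\qquad \delta_\lambda=\frac{\alpha_\lambda-\alpha_0}{\alpha_\lambda\alpha_0},\qquad \epsilon_\lambda=\epsilon_0+L_d(\theta_0)\,\delta_\lambda.\tag{3}$$
*Then $R_{\alpha_\lambda}$ is $(\epsilon_\lambda,\kappa_\lambda,\theta_0)$-SLQC at $\theta$ for some $\kappa_\lambda>0$ with*
$$\frac{\epsilon_\lambda}{\kappa_\lambda}>(1-\lambda)\frac{\epsilon_0}{\kappa_0}.\tag{4}$$
*If $R_{\alpha_0}$ satisfies Condition 2, then $\epsilon_\lambda$ may be replaced by any positive number.*

Intuitively, shrinking the ball in Condition 2 from radius $\rho_0$ to radius $\rho$ creates a slack of $(\rho_0-\rho)\|\nabla R_{\alpha_0}(\theta)\|$ in the inequality. This slack absorbs the entire change of the gradient.

**Remark 1.** The proof applies to any $\alpha\in[\alpha_0,\infty]$. With $\delta=1/\alpha_0-1/\alpha$ and $G=\|\nabla R_{\alpha_0}(\theta)\|$, it gives the tolerance $\epsilon_0+L_d(\theta_0)\delta$ and the radius
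$$\rho=\rho_0-\frac{(\rho_0+2r)J_d(\theta)\,\delta}{G},\tag{5}$$
provided that $\rho>0$. The local step [3, Theorem 3] has the smaller denominator $G-J_d(\theta)\delta$. Bootstrapping was used there to remove this deficit.

### C. The Printed Tolerance

The value $\alpha_\lambda$ and the bound (4) are exactly those of [3, Theorem 4]. The tolerance printed there is
$$\epsilon_\lambda^{\rm pr}=\epsilon_0+2L_d(\theta)\,\delta_\lambda\cdot\frac{\lambda\,\alpha_0^2\,g_\theta}{J_d(\theta)(1+r/\rho_0)}.\tag{6}$$
Theorem 1 gives the printed conclusion whenever $R_{\alpha_0}$ satisfies Condition 2, and whenever $\epsilon^{\rm pr}_\lambda\ge\epsilon_\lambda$. In the remaining case, that conclusion can fail.

**Proposition 2.** *Theorem 1 becomes false if $\epsilon_\lambda$ is replaced by $\epsilon_\lambda^{\rm pr}$. It also becomes false if $\epsilon_\lambda$ is replaced by $\epsilon_0+K\delta_\lambda$ with any $K$ that depends only on $\theta$ and $d$. Both failures occur even under the assumption of [3] that $\|\nabla R_{\alpha'}(\theta)\|>g_\theta$ for all $\alpha'\in[\alpha_0,\infty]$.*

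The discrepancy has two sources. First, the recursion for the tolerance in [3] telescopes to $\epsilon_0+2L_d(\theta)\delta_\lambda$. The last factor in (6) appears because a limiting probability measure is integrated without its normalization. Second, the local step bounds the change of the risk at $\theta_0$ using the constant for $\theta$. With both points repaired, the argument of [3] gives $\epsilon_0+(L_d(\theta)+L_d(\theta_0))\delta_\lambda$, which is larger than the tolerance in (3). The conference version [5] uses one constant for the whole ball and takes no limit, so neither issue arises there.

The starting points supplied by [3] have additional structure, and for them no correction is needed.

**Proposition 3.** *Let $b=r\sqrt d$ and $\alpha_0\in[1,\infty)$. Suppose that $\kappa_0\ge\sqrt d\max_{|z|\le b}|(\tilde l^{\alpha_0})'(z)|$ and that one of the following holds:*

*(a) $\alpha_0=1$;*

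*(b) $b\le\log2$ and $1-1/\alpha_0\le e^{-b}$.*

*Then Theorem 1 holds with $\epsilon_\lambda$ replaced by $\epsilon_0$, and hence also with $\epsilon_\lambda$ replaced by $\epsilon_\lambda^{\rm pr}$.*

This covers every starting point with $\alpha_0\ge1$ in [3, Proposition 5]. Indeed, the constant $\kappa_0$ used there is $\sqrt d\,\sigma(b)$ for $\alpha_0=1$ and $\sqrt d\sup_z|(\tilde l^{\alpha_0})'(z)|$ for $\alpha_0>1$. In the latter case, its hypotheses give $b<\operatorname{arcsinh}(1/2)<\log2$ and $1/\alpha_0\ge e^{2b}-e^b\ge1-e^{-b}$.

## IV. Asymptotic Optimality

In this section, we consider learning from i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$. The empirical $\alpha$-risk is
$$\hat R_{\alpha,n}(\theta)=\frac1n\sum_{i=1}^n\tilde l^\alpha(Y_i\langle\theta,X_i\rangle).$$
For measurable $f:[0,1]^d\to\mathbb R$, let $R(f)=\mathbb P[Y\ne\operatorname{sign}f(X)]$, with $\operatorname{sign}0=1$. Let $R^*=\inf_fR(f)$ be the Bayes risk.

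**Proposition 4** ([3, Theorem 6]). *Let $\alpha\in(0,\infty]$, and assume that*
$$\min_{\theta\in\mathbb B_d(r)}R_\alpha(\theta)=\inf_f\mathbb E\big[\tilde l^\alpha(Yf(X))\big].\tag{7}$$
*If $\hat\theta_n$ minimizes $\hat R_{\alpha,n}$ over $\mathbb B_d(r)$ for each $n$, then $R(\langle\hat\theta_n,\cdot\rangle)\to R^*$ almost surely.*

Since the statement asserts no rate, the strong law of large numbers and Proposition 1 suffice. The proof in Appendix C needs neither the Rademacher bound of [3] nor the risk comparison theorem of [8].

## V. Conclusions

We showed that the landscape theorem for $\alpha$-loss is a one-step perturbation result. An integral formula controls the change in the risk and its gradient, and a smaller SLQC ball absorbs the change in the gradient. This gives the range of $\alpha$ and the radius of [3] from information at $\alpha_0$ alone. In general the tolerance must grow linearly in $1/\alpha_0-1/\alpha$, at a rate that cannot be bounded in terms of $\theta$ and $d$ alone. From the convex starting points of [3], it can be held fixed.

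## Appendix

### A. α-loss in Binary Classification

*Proof of Proposition 1.* By (1) and the identity $\sigma(f)=e^f\sigma(-f)$,
$$\frac{\partial}{\partial f}C_\alpha(\eta,f)=\sigma(f)^{1-1/\alpha}\sigma(-f)\left[(1-\eta)e^{f/\alpha}-\eta\right].$$
The bracket vanishes identically if $(\alpha,\eta)=(\infty,1/2)$. Otherwise it is negative for $f<f_\alpha^*(\eta)$ and positive for $f>f^*_\alpha(\eta)$. If $\eta\ne1/2$, then $f_\alpha^*(\eta)$ is nonzero and has the sign of $2\eta-1$. The infimum over $(2\eta-1)f\le0$ is therefore $C_\alpha(\eta,0)$, which strictly exceeds the unconstrained infimum. ∎

### B. Optimization Guarantees in the Logistic Model

#### 1) The Landscape Theorem

*Proof of Lemma 1.* For $s\ge0$,
$$0\le e^{-(1-1/\alpha_0)s}-e^{-(1-1/\alpha)s}=e^{-(1-1/\alpha_0)s}\big(1-e^{-\delta s}\big)\le\delta s.\tag{8}$$
Let $Z=Y\langle\theta,X\rangle$. Then $|Z|\le\|\theta\|\sqrt d$, so $t(Z)\le T_d(\theta)$. By (1), integrating (8) over $[0,t(Z)]$ and taking expectations gives the first part of (2). Again by (1),
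$$\nabla R_\alpha(\theta)=-\mathbb E\big[e^{-(1-1/\alpha)t(Z)}\,\sigma(-Z)YX\big].$$
Since $\|\sigma(-Z)YX\|\le\sqrt d\,\sigma(\|\theta\|\sqrt d)$, applying (8) at $s=t(Z)$ gives the second part. ∎

*Proof of Theorem 1.* Write $\alpha=\alpha_\lambda$, $\delta=\delta_\lambda$, $v=\nabla R_{\alpha_0}(\theta)$, and $w=\nabla R_\alpha(\theta)$. Define $\rho$ by (5). Since $\delta\le(\alpha-\alpha_0)/\alpha_0^2$, the definition of $\alpha_\lambda$ gives
$$(\rho_0-\rho)\|v\|=(\rho_0+2r)J_d(\theta)\,\delta\le\lambda\rho_0\,g_\theta<\lambda\rho_0\|v\|.\tag{9}$$
Thus $(1-\lambda)\rho_0<\rho\le\rho_0$, and $\kappa_\lambda=\epsilon_\lambda/\rho$ satisfies (4).

**Case 1:** $R_{\alpha_0}$ satisfies Condition 1. By Lemma 1, applied at $\theta$ and at $\theta_0$,
$$R_\alpha(\theta)-R_\alpha(\theta_0)\le R_{\alpha_0}(\theta)-R_{\alpha_0}(\theta_0)+L_d(\theta_0)\,\delta\le\epsilon_\lambda.$$

**Case 2:** $R_{\alpha_0}$ satisfies Condition 2. Testing it at the point $\theta_0+\rho_0v/\|v\|$ gives $\langle v,\theta-\theta_0\rangle\ge\rho_0\|v\|$. Let $\|\theta'-\theta_0\|\le\rho$, so that $\|\theta-\theta'\|\le\rho_0+2r$. By Cauchy–Schwarz, Lemma 1, and the equality in (9),
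$$\begin{aligned}
\langle w,\theta-\theta'\rangle&=\langle v,\theta-\theta_0\rangle+\langle v,\theta_0-\theta'\rangle+\langle w-v,\theta-\theta'\rangle\\
&\ge\rho_0\|v\|-\|\theta'-\theta_0\|\,\|v\|-(\rho_0+2r)J_d(\theta)\,\delta\\
&=\big(\rho-\|\theta'-\theta_0\|\big)\|v\|\;\ge\;0.
\end{aligned}$$
The lower bound is positive at $\theta'=\theta_0$, so $w\ne0$. Hence $R_\alpha$ satisfies Condition 2 with radius $\rho$, whatever the tolerance. ∎

#### 2) Necessity of the Correction

*Proof of Proposition 2.* Take $d=1$, $X\equiv1$, $\mathbb P[Y=-1]=q\le1/4$, $\alpha_0=1$, and $\theta=0$. Given $\theta_0>0$ with $R_1(\theta_0)<R_1(0)=\log2$, put
$$\epsilon_0=R_1(0)-R_1(\theta_0),\qquad r=\rho_0=2\theta_0,\qquad \kappa_0=\epsilon_0/\rho_0,\qquad g_\theta=1/10.$$
Then $R_1$ satisfies Condition 1, and $R_\alpha'(0)=-(1-2q)2^{1/\alpha}/4\le-1/8$ for all $\alpha\in[1,\infty]$. Thus all hypotheses of [3, Theorem 4] hold.

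Let $\lambda\le1/2$. Any ball about $\theta_0$ of radius greater than $(1-\lambda)\rho_0$ contains a point $\theta'<0$, and there $R_{\alpha_\lambda}'(0)(0-\theta')<0$. So Condition 2 fails for every radius allowed by (4).

For Condition 1, expanding the exponential in (1) gives, as $\lambda\to0$,
$$R_{\alpha_\lambda}(0)-R_{\alpha_\lambda}(\theta_0)=\epsilon_0+c\,\delta_\lambda+O(\delta_\lambda^2),\qquad c=\tfrac12\left(\mathbb E[t(Y\theta_0)^2]-(\log2)^2\right).\tag{10}$$
Here $\delta_\lambda/\lambda$ tends to a positive constant.

For the first claim, take $q=1/4$ and $\theta_0=\log3$, the global minimizer of $R_1$. Then $t(Y\theta_0)$ equals $\log(4/3)$ with probability $3/4$ and $\log4$ with probability $1/4$. Hence
$$\epsilon_0=\tfrac14\log\tfrac{27}{16}>0,\qquad c=\tfrac38\big(\log\tfrac43\big)^2>0.$$
Since $\epsilon_\lambda^{\rm pr}=\epsilon_0+O(\lambda^2)$, the gap (10) exceeds $\epsilon_\lambda^{\rm pr}$ for all small $\lambda>0$. So Condition 1 fails as well.

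For the second claim, take $\theta_0\ge2$ and $q=1/(2\theta_0)$. Since $t(-\theta_0)=t(\theta_0)+\theta_0$, we have $R_1(\theta_0)=t(\theta_0)+1/2<\log2$ and $\mathbb E[t(Y\theta_0)^2]\ge\theta_0/2$. Choose $\theta_0$ so large that $c>K$. Then (10) exceeds $\epsilon_0+K\delta_\lambda$ for all small $\lambda>0$. ∎

#### 3) Convex Starting Points

*Proof of Proposition 3.* Keep the notation $\alpha,\delta,v,w$ from the proof of Theorem 1, and put $T=T_d(\theta)$. Since $g_\theta<\|v\|\le J_d(\theta)/T$, (9) gives
$$\rho':=\rho_0-2rT\delta>(1-\lambda)\rho_0.$$
We may assume that $R_\alpha(\theta)-R_\alpha(\theta_0)>\epsilon_0$, and we prove Condition 2 with radius $\rho'$.

Let $Z=Y\langle\theta,X\rangle$, $Z_0=Y\langle\theta_0,X\rangle$, $\tau=t(Z)$, and $\tau_0=t(Z_0)$. Both margins lie in $[-b,b]$, so $|\tau-\tau_0|\le t(-b)-t(b)=b$. For $\beta\in\{\alpha_0,\alpha\}$, set $A_\beta=\tilde l^\beta(Z)-\tilde l^\beta(Z_0)$, and let
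$$D=e^{-\delta\tau}A_{\alpha_0}-A_\alpha=\int_{\tau_0}^{\tau}\big(e^{-\delta\tau}-e^{-\delta s}\big)e^{-(1-1/\alpha_0)s}\,ds.$$
Differentiating (1) shows that $(\tilde l^{\alpha_0})''(z)$ has the sign of $e^z-(1-1/\alpha_0)$. So $\tilde l^{\alpha_0}$ is convex on $[-b,b]$ under either (a) or (b), and
$$\langle w,\theta-\theta_0\rangle=\mathbb E\big[e^{-\delta\tau}(\tilde l^{\alpha_0})'(Z)(Z-Z_0)\big]\ge\mathbb E\big[e^{-\delta\tau}A_{\alpha_0}\big]>\epsilon_0-\mathbb E|D|.\tag{11}$$
We claim that $\mathbb E|D|\le2r\kappa_0T\delta$.

**Case (a):** Put $x=\delta(\tau-\tau_0)/2$. Then $A_1=2x/\delta$ and $A_\alpha=e^{-\delta\tau}(e^{2x}-1)/\delta$. Hence $D=(x\coth x-1-x)A_\alpha$, where $x\coth x=1$ at $x=0$. We have $0\le x\coth x-1\le x\tanh x$, because $|\tanh x|\le|x|$ and $x\coth x-x\tanh x=2x/\sinh2x\le1$. Using $2|x|\le\delta b\le b$ and $\kappa_0\ge\sqrt d\,\sigma(b)$, we obtain
$$|D|\le|x|(1+\tanh|x|)\,|A_\alpha|=2|x|\,\sigma(2|x|)\,|A_\alpha|\le\delta r\kappa_0|A_\alpha|.$$
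The claim follows from $\mathbb E|A_\alpha|\le R_\alpha(\theta)+R_\alpha(\theta_0)\le2R_\alpha(\theta)\le2T$.

**Case (b):** The integral for $D$ gives $|D|\le\delta b\,|A_{\alpha_0}|$. The claim follows from $b\le\log2\le T$ and $|A_{\alpha_0}|\le2r\kappa_0$.

By (11) and the claim, $\langle w,\theta-\theta_0\rangle>\kappa_0\rho'>0$, so $w\ne0$. Also $\|w\|\le\kappa_0$, since $|(\tilde l^\alpha)'|\le|(\tilde l^{\alpha_0})'|$. Therefore $\langle w,\theta-\theta'\rangle>\kappa_0\rho'-\|w\|\rho'\ge0$ whenever $\|\theta'-\theta_0\|\le\rho'$. ∎

### C. Asymptotic Optimality

*Proof of Proposition 4.* By (1), the functions $\hat R_{\alpha,n}$ and $R_\alpha$ share a deterministic Lipschitz constant on the compact ball $\mathbb B_d(r)$. The strong law of large numbers, applied on a countable dense subset, therefore gives $\hat R_{\alpha,n}\to R_\alpha$ uniformly, almost surely. Fix an outcome for which this holds. By compactness, it suffices to prove the conclusion along any subsequence on which $\hat\theta_n$ converges. By uniform convergence, the limit $\theta^*$ minimizes $R_\alpha$ over $\mathbb B_d(r)$.

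Let $\eta(x)=\mathbb P[Y=1\mid X=x]$ and
$$S=\{x:\ \eta(x)\ne1/2,\ (2\eta(x)-1)\langle\theta^*,x\rangle\le0\}.$$
On $S$, replace $\langle\theta^*,x\rangle$ by $f_\alpha^*(\eta(x))$ clipped to $[-1,1]$. By Proposition 1, this strictly lowers the conditional risk at every point of $S$. So (7) forces $\mathbb P[X\in S]=0$.

Hence, for almost every $x$ with $\eta(x)\ne1/2$, the sign of $\langle\hat\theta_n,x\rangle$ eventually equals that of $2\eta(x)-1$ along the subsequence. By dominated convergence,
$$R(\langle\hat\theta_n,\cdot\rangle)-R^*=\mathbb E_X\Big[|2\eta(X)-1|\;\mathbf 1\big\{\operatorname{sign}\langle\hat\theta_n,X\rangle\ne\operatorname{sign}(2\eta(X)-1)\big\}\Big]\to0.\qquad∎$$
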